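\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Wbc}{W_{bc}}
\newcommand{\Pbc}{\Pi_{bc}}

\title{\textbf{Bicausal Optimal Transport for General Markov Processes\\ via Markov Selection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the dynamic programming theorem of Moulos from finite Markov chains to all strong Markov processes with c\`adl\`ag paths on a Polish space, in discrete or continuous time, with or without discounting.
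The transition kernels are only assumed to be Borel.
The bicausal transportation cost is the least solution of the Bellman equation, and it is the increasing limit of a value iteration built from static transport problems.
A single time-homogeneous strong Markov coupling attains it wherever it is finite.
The cost function has to be approximable from below by step functions on rectangles, and we prove that for bounded costs this condition cannot be weakened.
Finally, we obtain strong Markov couplings that meet in the least expected time, that preserve an order, or that realize a Wasserstein contraction.
\end{abstract}

\section{Introduction}

Let $S$ be a Polish space, and let the time set $\TT$ be $\{0,1,\ldots\}$ or $[0,\infty)$.
Accordingly, $dt$ is counting measure or Lebesgue measure, and $D$ is the Polish space of sequences or of c\`adl\`ag paths in $S$.
By a \emph{Markov process} we mean a Borel family $(\mu_x)_{x\in S}$ of laws on $D$, with $\mu_x$ starting at $x$, which is strong Markov for the natural filtration (made right-continuous in continuous time).
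We write $P_t(x,\cdot)$ for the law at time $t$ under $\mu_x$.
Every Borel transition kernel defines such a process in discrete time.
In continuous time the class contains all conservative Feller processes and all non-explosive jump processes with measurable rates.

Fix two Markov processes $(\mu_x)$, $(\mu'_x)$, with kernels $P_t$, $P'_t$.
Let $Z=(X,X')$ be the coordinate process on $D\times D$, and let $\calF^0_t=\sigma(Z_s:s\le t)$.
A law $\pi$ on $D\times D$ is a \emph{bicausal coupling} from $z=(x,x')$ if $Z_0=z$ almost surely and
\begin{equation}\label{eqn:bicausal}
\E^\pi[f(X_{s+t})\mid\calF_s^0]=P_tf(X_s),\qquad
\E^\pi[f(X'_{s+t})\mid\calF_s^0]=P'_tf(X'_s),
\end{equation}
for all $s,t\in\TT$ and bounded Borel $f$. The set of these laws is denoted by $\Pbc(z)$.
Given a Borel function $c:S\times S\to[0,\infty]$ and $\beta\in(0,1]$, the transportation cost is
\begin{equation}\label{eqn:transport}
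\Wbc(z)=\inf_{\pi\in\Pbc(z)}\ \E^\pi\int_\TT\beta^t c(Z_t)\,dt .
\end{equation}

For finite $S$ and discrete time,~\citet[Theorem 1]{moulos} proved four statements about~\eqref{eqn:transport}.
The cost $\Wbc$ is the least solution of a Bellman equation, value iteration converges to it, an optimal Markovian coupling exists, and the Bellman equation characterizes the optimal Markovian couplings.
Later work on finite chains treats the average cost~\citep{oconnor}, the link with bisimulation metrics~\citep{calo}, and the complexity of those metrics~\citep{suilen}.

Less is known beyond finite chains.
In discrete time,~\citet{backhoff} give a dynamic programming principle over a finite horizon, and~\citet{ferns} study discounted bisimulation metrics on compact spaces with weakly continuous kernels.
The general theory of Borel decision processes~\citep{bertsekas} supplies a Bellman equation, but without further assumptions it supplies neither an optimizer nor the convergence of undiscounted value iteration.
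In continuous time, optimal Markovian couplings have been studied for particular classes, such as elliptic diffusions~\citep{bionnadal} and certain L\'evy processes~\citep{kendall}.
\citet[Chapter 2]{chen} develops an infinitesimal notion of optimality, and~\citet{jiang} study stability and time discretization of causal transport.

In Theorem~\ref{thm:DP} we prove all four statements for arbitrary pairs of Markov processes.
No Feller property, generator, or compactness of $S$ is used.
The one restriction is that in continuous time the optimal Markovian coupling is constructed on $\{\Wbc<\infty\}$; from any other pair every coupling has infinite cost.
As far as we know, existence in this generality is new even for Feller processes.

The only hypothesis concerns the cost.
Call a finite linear combination of indicators of Borel rectangles $A\times B$ a \emph{step function}.
We say that $c$ is \emph{admissible} if
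\begin{equation}\label{eqn:admissible}
\int c\,da=\sup\Big\{\int \ell\,da:\ \ell\le c,\ \ell\text{ a step function}\Big\}
\quad\text{for every probability measure $a$ on $S\times S$.}
\end{equation}
Every lower semicontinuous cost is admissible.
Theorem~\ref{thm:sharp} shows that for \emph{every} bounded inadmissible cost, value iteration and existence both fail once suitable states with a lower semicontinuous cost are adjoined.

Several ideas are borrowed.
Compactness of causal couplings with fixed marginals goes back to~\citet{lassalle}.
The Markov property is obtained by the selection method of~\citet{krylov}, see also~\citet[Chapter 12]{stroock}, which~\citet{elkaroui} applied to controlled diffusions.
That method usually relies on continuous coefficients; here the fixed marginals take their place.
The dyadic iteration is in the spirit of~\citet{nisio}, and weak limits of time-discretized couplings were used by~\citet{sturm}.
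Uniqueness below a multiple of the value function is known for nonnegative costs in discrete time~\citep{yu}.
Condition~\eqref{eqn:admissible} is a relative of the $\omega$-topology of~\citet{erdos} and of the virtual continuity of~\citet{vershik}.

\paragraph{Motivation}
The term `Markovian coupling' is used in two senses.
In the weaker sense it means~\eqref{eqn:bicausal}, and such couplings are also called faithful, co-adapted, or immersion couplings.
In the stronger sense the pair $Z$ is itself a Markov process, so that it has a semigroup.
\citet{kendall} observe that optimal couplings of the first kind are often of the second kind.
In Section~\ref{sec:time} we show that the least expected coupling time, when finite, is always attained in the stronger sense.
In Section~\ref{sec:order} we show that an order or a contraction which can be achieved at each time separately can be achieved by one strong Markov coupling.

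\section{Bicausal and Markovian Couplings}\label{sec:couplings}

Put $\calF_t=\calF^0_t$ in discrete time and $\calF_t=\bigcap_{u>t}\calF^0_u$ in continuous time. Stopping times refer to $(\calF_t)$.
For a bounded stopping time $\tau$, let $\pi_\tau^\omega$ be a regular conditional law of $Z_{\tau+\cdot}$ given $\calF_\tau$ under $\pi$.
A \emph{Markovian coupling} on a Borel set $E\subseteq S\times S$ is a Borel family $Q=(Q_z)_{z\in E}$, with $Q_z\in\Pbc(z)$, such that for all $z\in E$ and all bounded stopping times $\tau$
\[
Z_\tau\in E\quad\text{and}\quad (Q_z)_\tau^\omega=Q_{Z_\tau(\omega)},\qquad Q_z\text{-almost surely}.
\]
Thus our Markovian couplings are time-homogeneous and strong Markov.

We begin with two standard tools. Spaces of probability measures carry the weak topology, and $\Pi(\nu,\nu')$ is the set of all couplings of $\nu,\nu'$. By Prokhorov's theorem it is compact.

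\begin{lemma}\label{lem:cont}
Let $\nu,\nu'$ be probability measures on Polish spaces $Y,Y'$.
Let $u,u'$ be bounded Borel functions on $Y,Y'$, let $g,g'$ be Borel maps from $Y,Y'$ to $S$, and let $\varphi$ be bounded and continuous on $S\times S$.
Then $\pi\mapsto\int u(y)u'(y')\varphi(g(y),g'(y'))\,d\pi$ is continuous on $\Pi(\nu,\nu')$.
\end{lemma}
\begin{proof}
By Lusin's theorem the integrand is continuous on a product $A\times A'$ of compact sets with $\nu(A),\nu'(A')>1-\eta$.
Extend it from there to a continuous function with the same bound.
Every coupling gives $A\times A'$ mass at least $1-2\eta$, so the functional is a uniform limit of continuous ones.
\end{proof}

\begin{lemma}\label{lem:select}
Let $Y$ be a standard Borel space and $M$ a Polish space. Let $K\subseteq Y\times M$ be Borel with nonempty compact sections $K(y)$.
Let $J:M\to[0,\infty]$ be Borel and lower semicontinuous on each $K(y)$.
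Then $v(y)=\min_{K(y)}J$ is Borel. The sets of minimizers are nonempty and compact, have a Borel graph, and admit a Borel selector.
\end{lemma}
\begin{proof}
The Arsenin--Kunugui theorem~\citep[Theorem 18.18]{kechris} says that a Borel subset of $Y\times M$ with $\sigma$-compact sections has a Borel projection on $Y$, and a Borel selector on that projection.
Apply it first to $\{(y,m)\in K:J(m)\le r\}$, whose projection is $\{v\le r\}$, and then to $\{(y,m)\in K:J(m)=v(y)\}$.
\end{proof}

Let $\calL$ be the class of Borel functions $V:S\times S\to[0,\infty]$ for which $a\mapsto\int V\,da$ is lower semicontinuous on $\Pi(\nu,\nu')$ for all $\nu,\nu'$.
By Lemma~\ref{lem:cont} it contains the admissible costs.
It is closed under positive linear combinations and, by Fatou's lemma, under integration of jointly Borel families.

\begin{example}
A lower semicontinuous $c\ge0$, such as a metric or $I\{x\ne x'\}$, is an increasing limit of step functions, and so it is admissible.
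The same is true of $c(g(x),g'(x'))$ for any Borel maps $g,g'$.
The cost $I\{x=x'\}$ on $[0,1]^2$ is not admissible, as one sees by taking $a$ uniform on the diagonal.
\end{example}

Next we describe $\Pbc(z)$ by countably many equations.
Let $\DD$ be the set of dyadic rationals in $\TT$. Fix a countable algebra generating the Borel sets of $S$, and a countable measure-determining family $\calC$ of bounded continuous functions on $S$.
A \emph{cylinder up to time $s$} is the indicator of an event $\{Z_{s_i}\in A_i\times B_i,\ i\le k\}$, with $s_i\in\DD\cap[0,s]$ and $A_i,B_i$ in the algebra.

\begin{lemma}\label{lem:count}
A law $\pi$ with $Z_0=z$ almost surely is in $\Pbc(z)$ if and only if
\begin{equation}\label{eqn:count}
\E^\pi\big[G\,(f(X_{s+t})-P_tf(X_s))\big]=0=\E^\pi\big[G\,(f(X'_{s+t})-P'_tf(X'_s))\big]
\end{equation}
for all $s,t\in\DD$, $f\in\calC$, and cylinders $G$ up to time $s$.
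In that case $\pi\in\Pi(\mu_x,\mu'_{x'})$. Moreover, for every bounded stopping time $\sigma$, almost surely
\begin{equation}\label{eqn:strong}
\pi_\sigma^\omega(X_t\in\cdot)=P_t(X_\sigma(\omega),\cdot)\quad\text{for all }t\in\TT,
\end{equation}
and likewise for $X'$.
\end{lemma}
\begin{proof}
Necessity is clear, so assume~\eqref{eqn:count}.
For $s\in\DD$ the cylinders are closed under products and generate $\calF^0_s$. Hence~\eqref{eqn:bicausal} holds at dyadic times, and $X$ has law $\mu_x$.

Fix $u\in\DD$ and $f\in\calC$, and let $M_s=P_{u-s}f(X_s)$ for $s\le u$.
In continuous time we claim that $M$ has right-continuous paths almost surely. This concerns only the law $\mu_x$.
Under $\mu_x$ the process $M$ is optional, being a Borel function of $(s,X_s)$.
By the strong Markov property it agrees, at every stopping time bounded by $u$, with the right-continuous martingale closed by $f(X_u)$.
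Two optional processes with this property are indistinguishable, by the optional section theorem~\citep[Chapter IV]{dm}. This proves the claim.

Under $\pi$ the bounded process $M$ is an $(\calF^0_s)$-martingale along dyadic times, and therefore an $(\calF_s)$-martingale.
Optional stopping gives $\E^\pi[f(X_u)\mid\calF_\sigma]=P_{u-\sigma}f(X_\sigma)$ on $\{\sigma\le u\}$.
So, outside one null set,
\[
\E^{\pi_\sigma^\omega}[f(X_t)]=P_tf(X_\sigma(\omega))
\]
for all $f\in\calC$ and all $t\in\TT$ with $\sigma(\omega)+t\in\DD$.
Both sides are right-continuous in $t$, which yields~\eqref{eqn:strong}.
The same argument applies to $X'$, and constant $\sigma$ gives~\eqref{eqn:bicausal}.
\end{proof}

Write $\pi\otimes_\tau Q$ for the law of the process that follows $\pi$ before time $\tau$ and then, given the path drawn from $\pi$, continues with law $Q_{Z_\tau}$.
A family of nonempty compact sets $K(z)\subseteq\Pbc(z)$, $z\in E$, with a Borel graph is \emph{stable on $E$} if the following hold for all $z\in E$, $\pi\in K(z)$ and bounded stopping times $\tau$.
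\begin{itemize}
\item[(S1)] Almost surely $Z_\tau\in E$ and $\pi_\tau^\omega\in K(Z_\tau(\omega))$.
\item[(S2)] $\pi\otimes_\tau Q\in K(z)$ for every Borel selector $Q$ of $K$.
\end{itemize}

\begin{lemma}\label{lem:stable}
The family $\Pbc$ is stable on $S\times S$.
\end{lemma}
\begin{proof}
The set $\Pbc(z)$ contains $\mu_x\otimes\mu'_{x'}$, and the graph is Borel by Lemma~\ref{lem:count}.
Each integrand in~\eqref{eqn:count} is a function of $X$ times a function of $X'$. By Lemma~\ref{lem:cont}, $\Pbc(z)$ is closed in $\Pi(\mu_x,\mu'_{x'})$, and so it is compact.

For (S1), note that $G(Z_{\tau+\cdot})$ is $\calF_{\tau+s}$-measurable when $G$ is a cylinder up to time $s$.
Apply~\eqref{eqn:strong} with $\sigma=\tau+s$, and then condition on $\calF_\tau$.
This shows that $\pi_\tau^\omega$ almost surely satisfies each of the countably many equations~\eqref{eqn:count}.

For (S2), let $\bar Z$ be the concatenated process, with first piece $Z$. We check that $G(\bar Z)(f(\bar X_{s+t})-P_tf(\bar X_s))$ has mean zero; the other coordinate is the same.
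On $\{\tau\le s\}$ its conditional mean given $Z$ vanishes, by~\eqref{eqn:bicausal} for $Q_{Z_\tau}$ at time $s-\tau$.
On $\{\tau>s\}$ that conditional mean equals
\[
G(Z)\big(P_{s+t-\sigma}f(X_\sigma)-P_tf(X_s)\big),\qquad \sigma=(\tau\vee s)\wedge(s+t).
\]
By~\eqref{eqn:strong} the two terms in parentheses are the conditional means of $f(X_{s+t})$ given $\calF_\sigma$ and given $\calF_s$.
Since $G(Z)I\{\tau>s\}$ is $\calF_s$-measurable and $\sigma\ge s$, their contributions cancel.
\end{proof}

For $g\in\calL$ and $\gamma\in(0,1]$ let $J_{g,\gamma}(\pi)=\E^\pi\int_\TT\gamma^tg(Z_t)\,dt$. This is a Borel function of $\pi$.
By Lemma~\ref{lem:cont} the law of $Z_t$ is a continuous function of $\pi\in\Pi(\mu_x,\mu'_{x'})$, and it has fixed marginals.
So, by Fatou's lemma, $J_{g,\gamma}$ is lower semicontinuous on $\Pi(\mu_x,\mu'_{x'})$.

\begin{lemma}\label{lem:min}
Let $K$ be stable on $E$, and let $v(z)=\min_{K(z)}J_{g,\gamma}$. Then $v$ is Borel, and for every bounded stopping time $\tau$
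\[
v(z)=\min_{\pi\in K(z)}\E^\pi\Big[\int_{[0,\tau)}\gamma^tg(Z_t)\,dt+\gamma^\tau v(Z_\tau)\Big].
\]
The sets of minimizers of $J_{g,\gamma}$ form a stable family on $\{v<\infty\}$.
\end{lemma}
\begin{proof}
Write $J=J_{g,\gamma}$, and let $R$ be the integral over $[0,\tau)$.
Lemma~\ref{lem:select} gives the measurability and compactness statements, and a Borel selector $Q$ of minimizers on $E$.
For $\pi\in K(z)$, properties (S1) and (S2) give
\begin{equation}\label{eqn:chain}
J(\pi)=\E^\pi[R+\gamma^\tau J(\pi_\tau^\omega)]\ge\E^\pi[R+\gamma^\tau v(Z_\tau)]=J(\pi\otimes_\tau Q)\ge v(z).
\end{equation}
For a minimizer $\pi$ there is equality throughout, which proves the formula.
If also $v(z)<\infty$, then $J(\pi_\tau^\omega)=v(Z_\tau)<\infty$ almost surely, and $\pi\otimes_\tau Q$ is a minimizer.
These are (S1) and (S2), because any Borel selector of minimizers on $\{v<\infty\}$ extends to one on $E$ and can be used as $Q$.
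\end{proof}

\begin{lemma}\label{lem:krylov}
If $K$ is stable on $E$, then there is a Markovian coupling $Q$ on $E$ with $Q_z\in K(z)$ for all $z\in E$.
\end{lemma}
\begin{proof}
We follow Krylov's argument.
List all pairs $(g_n,\gamma_n)$, where $\gamma_n\in(0,1)$ is rational and $g_n$ belongs to a countable measure-determining family of bounded continuous nonnegative functions on $S\times S$.
Let $K_0=K$, and let $K_n(z)$ be the set of minimizers of $J_{g_n,\gamma_n}$ on $K_{n-1}(z)$.
These functionals are finite, so by Lemma~\ref{lem:min} each $K_n$ is stable on $E$.
The intersection $K_\infty$ has nonempty compact sections and a Borel graph, and it inherits (S1) and (S2).

For any two members of $K_\infty(z)$, the right-continuous functions $t\mapsto\E[g_n(Z_t)]$ have the same Laplace transform, or generating function in discrete time.
Hence all members give $Z_t$ the same law $q_t(z,\cdot)$.
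Let $Q$ be a Borel selector of $K_\infty$; in particular $q_t$ is a Borel kernel.
By (S1) at constant times, every $\pi\in K_\infty(z)$ is a Markov process with kernels $q_t$, so $K_\infty(z)=\{Q_z\}$.
Now (S1) is the strong Markov property of $Q$.
\end{proof}

\section{Dynamic Programming for General Markov Processes}\label{sec:DP}

Let $c$ be admissible, and write $C_t=\int_{[0,t)}\beta^sc(Z_s)\,ds$.
For Borel $V:S\times S\to[0,\infty]$ and a Markovian coupling $Q$ define
\[
T(V)(z)=\inf_{\pi\in\Pbc(z)}\E^\pi[C_1+\beta V(Z_1)],\qquad
T_Q(V)(z)=\E^{Q_z}[C_1+\beta V(Z_1)].
\]
In continuous time the Bellman operator $T$ still involves laws on path space, so for value iteration we use operators built from static transport problems.
Let $U_t(z)=\Pi(P_t(x,\cdot),P'_t(x',\cdot))$, and put
\[
O_tV(z)=\inf_{a\in U_t(z)}\int V\,da,\qquad
B_hV=\int_{[0,h)}\beta^tO_tc\,dt+\beta^hO_hV .
\]
With $h_n=1$ in discrete time and $h_n=2^{-n}$ in continuous time, the value iterates are
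\begin{equation}\label{eqn:VI}
V_n=(B_{h_n})^{n/h_n}\,0,\qquad n=0,1,\ldots
\end{equation}
In discrete time every $a\in U_1(z)$ is the law of $Z_1$ under some bicausal coupling. Thus $B_1V=c+\beta O_1V=T(V)$, and~\eqref{eqn:VI} is the usual iteration $V_n=T(V_{n-1})$.
In continuous time the integral in $B_h$ cannot be replaced by $hc$, as the motion $X_t=x+t$ with the cost $I\{x\in\mathbb Q\}$ shows.

The iterates need not be lower semicontinuous, even if $c$ is continuous. They do remain in $\calL$.

\begin{lemma}\label{lem:static}
Let $V\in\calL$. Then $O_tV(z)$ is Borel in $(t,z)$ and is attained by a Borel kernel. Moreover $O_tV\in\calL$ and $O_sO_tV\ge O_{s+t}V$.
Consequently $B_hV\in\calL$ and $B_hB_hV\ge B_{2h}V$.
\end{lemma}
\begin{proof}
The first statement is Lemma~\ref{lem:select}. Fix $t$ and a minimizing kernel $a(z,\cdot)$.
Composing a member of $U_s(z)$ with $a$ gives a member of $U_{s+t}(z)$, so $O_sO_tV\ge O_{s+t}V$.

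Let $\lambda_n\to\lambda$ in $\Pi(\nu,\nu')$, and pass to a subsequence along which $\int O_tV\,d\lambda_n$ tends to its lower limit.
With $w=(y,y')$, the measure $\tilde\lambda_n(dz,dw)=\lambda_n(dz)a(z,dw)$ is a coupling of $\nu(dx)P_t(x,dy)$ and $\nu'(dx')P'_t(x',dy')$.
Hence a further subsequence converges to some $\tilde\lambda$, whose $z$-marginal is $\lambda$.
By Lemma~\ref{lem:cont} the identities
\[
\int I_A(x)I_B(x')\big(f(y)-P_tf(x)\big)\,d\tilde\lambda_n=0,
\]
and their counterparts for $y'$, pass to the limit.
So under $\tilde\lambda$ the conditional law of $w$ given $z$ lies in $U_t(z)$.
The $w$-marginals converge within $\Pi(\nu P_t,\nu'P'_t)$, and therefore
\[
\int O_tV\,d\lambda\le\int V(w)\,d\tilde\lambda\le\liminf_n\int V(w)\,d\tilde\lambda_n=\liminf_n\int O_tV\,d\lambda_n .
\]
Thus $O_tV\in\calL$, and so $B_hV\in\calL$. Finally, for $b\in U_h(z)$,
\[
\int B_hV\,db\ge\int_{[0,h)}\beta^tO_{h+t}c(z)\,dt+\beta^hO_{2h}V(z),
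\]
which gives $B_hB_hV\ge B_{2h}V$.
\end{proof}

We need one construction. Let $h=h_n$ and $N=n/h$.
Run a chain on $S\times S$ from $z$ for $N$ steps, using at each step a Borel kernel $a$ with $a(w,\cdot)\in U_h(w)$ for all $w$.
Its two coordinates have the laws of $\mu_x$ and $\mu'_{x'}$ sampled at times $0,h,\ldots,n$.
Complete each coordinate to a path, using the conditional law of the path given these samples.
The result is a member of $\Pi(\mu_x,\mu'_{x'})$, which we call a \emph{grid coupling of order $n$}.
Each equation in~\eqref{eqn:count} involves finitely many dyadic times, so it holds for all grid couplings of large enough order.
By Lemmas~\ref{lem:cont} and~\ref{lem:count}, any sequence of grid couplings of orders $1,2,\ldots$ has a subsequence converging to a member of $\Pbc(z)$.

\begin{theorem}\label{thm:DP}
For any two Markov processes, any admissible cost $c$, and any $\beta\in(0,1]$, the following hold.
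\begin{enumerate}
\item $\Wbc$ is Borel and $\Wbc=T(\Wbc)$. Every Borel $V\ge0$ with $V\ge T(V)$ satisfies $V\ge\Wbc$.
If a Borel solution of $V=T(V)$ satisfies $0\le V\le m\Wbc$ for a constant $m$, or $0\le V\le m(1+\Wbc)$ when $\beta<1$, then $V=\Wbc$.
\item The iterates~\eqref{eqn:VI} satisfy $V_n\uparrow\Wbc$ at every point. In discrete time also $\Wbc\le V_n+\beta^n\|\Wbc\|_\infty$.
\item There is a Markovian coupling on $\{\Wbc<\infty\}$ which is optimal from every point of that set. In discrete time there is one on all of $S\times S$.
\item A Markovian coupling $Q$ on $E$ is optimal from every point of $E$ if and only if $T_Q(\Wbc)=\Wbc$ on $E$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The Bellman equation and part 3.}
Apply Lemma~\ref{lem:min} to the stable family $\Pbc$ and to $J=J_{c,\beta}$.
It shows that $\Wbc$ is Borel and, with $\tau=1$, that $\Wbc=T(\Wbc)$.
It also shows that the optimal couplings form a stable family on $\{\Wbc<\infty\}$, from which Lemma~\ref{lem:krylov} selects a Markovian coupling.
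In discrete time, extend its one-step kernel by $P_1(x,\cdot)\otimes P'_1(x',\cdot)$ on $\{\Wbc=\infty\}$, where every coupling is optimal.

\emph{The iterates are lower bounds.}
The operators $B_h$ are monotone, so $V_n\le V_{n+1}$ by Lemma~\ref{lem:static}.
Let $\pi\in\Pbc(z)$, $F\in\calL$ and $h=h_n$.
The conditional law of $Z_{s+t}$ given $\calF^0_s$ lies in $U_t(Z_s)$, whence
\[
\E^\pi[C_{s+h}+\beta^{s+h}F(Z_{s+h})]\ge\E^\pi[C_s+\beta^sB_hF(Z_s)].
\]
Using this $1/h$ times gives $T(F)\ge(B_h)^{1/h}F$.
If $V\ge0$ and $V\ge T(V)$, induction on $k$ now gives $V\ge(B_h)^{k/h}0$, and so
\begin{equation}\label{eqn:super}
V\ge V_n\quad\text{for all }n.
\end{equation}
In particular $\Wbc\ge V_n$.

\emph{The iterates converge.}
Fix $z$. With $h=h_n$ and $N=n/h$, let $\pi_n$ be a grid coupling of order $n$ whose $k$th step uses a kernel attaining $O_h((B_h)^{N-k}0)$.
Write $t_n=h_n\lfloor t/h_n\rfloor$. Unfolding~\eqref{eqn:VI} gives
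\begin{equation}\label{eqn:unfold}
V_n(z)=\int_{[0,n)}\beta^t\,\E^{\pi_n}\big[O_{t-t_n}c(Z_{t_n})\big]\,dt .
\end{equation}
Pass to a subsequence along which $\pi_n\to\pi\in\Pbc(z)$. We claim that for $dt$-almost every $t$
\begin{equation}\label{eqn:claim}
\liminf_n\E^{\pi_n}\big[O_{t-t_n}c(Z_{t_n})\big]\ge\E^\pi[c(Z_t)].
\end{equation}
In discrete time $t_n=t$, and the claim holds because $c\in\calL$.

In continuous time, take $t>0$ at which the paths are almost surely continuous under $\mu_x$ and under $\mu'_{x'}$. This excludes only countably many $t$.
Let $\ell=\sum_ir_iI_{A_i\times A'_i}\le c$ be a step function, and put
\[
p_{n,i}=P_{t-t_n}(X_{t_n},A_i),\qquad p'_{n,i}=P'_{t-t_n}(X'_{t_n},A'_i).
\]
Under $\mu_x$, the variable $p_{n,i}$ is the conditional probability of $X_t\in A_i$ given the path up to time $t_n$.
Since $t_n\uparrow t$ and $X_t=\lim_nX_{t_n}$ almost surely, martingale convergence gives $p_{n,i}\to I_{A_i}(X_t)$ in $L^1(\mu_x)$.
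Likewise $p'_{n,i}\to I_{A'_i}(X'_t)$ in $L^1(\mu'_{x'})$.
The covariance of the indicator of an event of probability $p$ with any other indicator is at most $p(1-p)$ in absolute value. Therefore
\[
O_{t-t_n}c(Z_{t_n})\ge\sum_ir_i\,p_{n,i}\,p'_{n,i}-\sum_i|r_i|\,p_{n,i}(1-p_{n,i}).
\]
All the $\pi_n$ have the same marginals, so the $L^1(\pi_n)$-distance between the right side and $\ell(Z_t)$ tends to zero.
By Lemma~\ref{lem:cont}, $\E^{\pi_n}[\ell(Z_t)]\to\E^\pi[\ell(Z_t)]$.
Taking the supremum over $\ell$ and using~\eqref{eqn:admissible} proves~\eqref{eqn:claim}.

Fatou's lemma in~\eqref{eqn:unfold} now gives $\lim_nV_n(z)\ge J(\pi)\ge\Wbc(z)$.
In discrete time $T(V+r)=T(V)+\beta r$ for constants $r\ge0$, so $\Wbc=T^n(\Wbc)\le V_n+\beta^n\|\Wbc\|_\infty$. This proves part 2.

\emph{The rest of part 1.}
Minimality follows from~\eqref{eqn:super} and part 2.
Let $V=T(V)$ satisfy one of the stated bounds. Then $V\ge\Wbc$, so it suffices to consider $z$ with $\Wbc(z)<\infty$.
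For the coupling $Q$ of part 3, iterating $V\le T_Q(V)$ gives
\begin{equation}\label{eqn:upper}
V(z)\le\E^{Q_z}[C_n]+\beta^n\E^{Q_z}[V(Z_n)].
\end{equation}
The first term tends to $\Wbc(z)$.
The second tends to zero, because $\beta^n\E^{Q_z}[\Wbc(Z_n)]=\Wbc(z)-\E^{Q_z}[C_n]\to0$.

\emph{Part 4.}
By the Markov property $z\mapsto J(Q_z)$ is a fixed point of $T_Q$ on $E$, which gives necessity.
Conversely, iterating $T_Q(\Wbc)=\Wbc$ gives $\E^{Q_z}[C_n]\le\Wbc(z)$ for all $n$, and so $J(Q_z)\le\Wbc(z)$.
\end{proof}

On a finite set every cost is a step function, so Theorem~\ref{thm:DP} contains Theorem 1 of~\citet{moulos}, with uniqueness understood among finite solutions.
Some such restriction is needed, since $V\equiv\infty$ is always a fixed point.

\section{Necessity of the Condition on the Cost}\label{sec:sharp}

An \emph{extension} of $(S,c)$ is a disjoint union $S\sqcup H$, with $H$ Polish, together with a cost that equals $c$ on $S\times S$, is bounded, nonnegative and lower semicontinuous on $H\times H$, and vanishes on mixed pairs.
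Every extension of an admissible cost is admissible, so Theorem~\ref{thm:DP} applies to it.
Among bounded costs this property characterizes admissibility, already in discrete time.

\begin{theorem}\label{thm:sharp}
Let $c\ge0$ be bounded and Borel, but not admissible.
\begin{enumerate}
\item For $\beta=1$ there are two Markov chains on an extension of $(S,c)$ such that $\lim_nT^n(0)<\Wbc$ at some pair of states.
\item For every $\beta\in(0,1]$ there are two Markov chains on an extension of $(S,c)$, and a pair of states, from which no bicausal coupling is optimal.
\end{enumerate}
\end{theorem}
\begin{proof}
Let~\eqref{eqn:admissible} fail for $a_0$.
The step functions $0\le\ell\le c$ are closed under maxima. So some increasing sequence of them has a limit $c_*$ which dominates each of them $a_0$-almost everywhere, and $\int c_*\,da_0<\int c\,da_0$.
Choose $0<r<r'$ and a compact set
\[
\Gamma\subseteq\{c_*\le r,\ c\ge r'\}\quad\text{with}\quad a_0(\Gamma)>0.
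\]
Let $a=a_0(\cdot\mid\Gamma)$ have marginals $\nu,\nu'$, and let $\delta=1\wedge\operatorname{dist}(\cdot,\Gamma)$.
We claim that for every bounded continuous $L\ge0$ vanishing on $\Gamma$,
\begin{equation}\label{eqn:relax}
\inf_{b\in\Pi(\nu,\nu')}\int(c+L)\,db\le r .
\end{equation}
By the duality theorem of~\citet{kellerer} for bounded Borel costs on Polish spaces, the infimum equals the supremum of $\int f\,d\nu+\int g\,d\nu'$ over integrable Borel $f,g$ with $f(y)+g(y')\le(c+L)(y,y')$ everywhere.
Fix such $f,g$ and $\eta>0$. Cover $\Gamma$ by finitely many open rectangles on which $L<\eta$, and intersect them with the rectangles
\[
\{j\eta\le f<(j+1)\eta\}\times\{k\eta\le g<(k+1)\eta\},\qquad j,k\in\mathbb Z.
\]
On each resulting rectangle $c\ge(j+k-1)\eta$. Hence $c_*\ge(j+k-1)\eta\ge f(y)+g(y')-3\eta$ holds $a$-almost everywhere on it.
These countably many rectangles carry $a$, so $\int f\,d\nu+\int g\,d\nu'\le r+3\eta$. This proves~\eqref{eqn:relax}.

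For part 1, let $H$ consist of a point $o$ and a copy $\tilde S$ of $S$. Its cost is $\delta$ on $\tilde S\times\tilde S$ and zero elsewhere.
From $o$ the two chains jump into $S$ with laws $\nu$ and $\nu'$. From $y\in S$ they move to its copy in $\tilde S$, where they stay.
A coupling from $(o,o)$ has finite cost only if $Z_1\in\Gamma$ almost surely, so $\Wbc(o,o)\ge r'$.
On the other hand, for $n\ge2$,
\[
T^n(0)(o,o)=\inf_{b\in\Pi(\nu,\nu')}\int\big(c+(n-2)\delta\big)\,db\le r.
\]

For part 2, let $L_\theta=r'\wedge(\delta/\theta)$ for $0<\theta\le1/2$, and let $L_0=r'I_{\Gamma^c}$.
Since $L_\theta=\sup_k\big(r'\wedge\frac{\delta}{\theta+1/k}\big)$, this function is jointly lower semicontinuous in $(\theta,y,y')$.
For $\theta>0$ let $m(\theta)$ be the infimum in~\eqref{eqn:relax} with $L=L_\theta$.
It is continuous and nonincreasing, and its limit $m_0$ as $\theta\downarrow0$ is at most $r$.
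Put $e(\theta)=\theta+m_0-m(\theta)$ and $e(0)=0$. Then $e$ is continuous and nonnegative.

Let $R=\mathbb R/\mathbb Z$ and $H=\{o,\dagger\}\sqcup R\sqcup(R\times S)$. The first chain moves along
\[
o\ \to\ u\ \to\ (u,y)\ \to\ y\ \to\ \dagger,
\]
where $u$ is uniform on $R$, $y$ is drawn independently from $\nu$, and $\dagger$ is absorbing. The second chain does the same with $\nu'$.
The pair $((u,y),(u',y'))$ has cost $\beta(e(\theta)+L_\theta(y,y'))$, where $\theta$ is the distance from $u$ to $u'$. All other pairs in $H\times H$ have cost zero.
The total discounted cost from $(o,o)$ is then
\[
\beta^3\big(e(\theta)+L_\theta(y,y')+c(y,y')\big).
\]
Under a bicausal coupling, the conditional law of $(y,y')$ given $(u,u')$ lies in $\Pi(\nu,\nu')$.
So the conditional expected cost is at least $\beta^3(m_0+\theta)$ if $\theta>0$. It is at least $\beta^3r'$ if $\theta=0$, because $c+L_0\ge r'$.
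Thus every bicausal coupling costs strictly more than $\beta^3m_0$.
Taking $u'=u+\theta$ with $\theta>0$ small, and a nearly optimal plan for $m(\theta)$, shows that $\Wbc(o,o)=\beta^3m_0$.
\end{proof}

\section{Fastest Couplings of a Markov Process}\label{sec:time}

We now take two copies of one process and $c(x,x')=I\{x\ne x'\}$. Let
\[
\zeta=\inf\{t\in\TT:X_s=X'_s\text{ for all }s\ge t\}
\]
be the coupling time. Part 2 of the next result extends Theorem 2 of~\citet{moulos}, which concerns finite irreducible aperiodic chains.

\begin{theorem}\label{thm:time}\hfill
\begin{enumerate}
\item $\Wbc(z)=\min_{\pi\in\Pbc(z)}\E^\pi\int_{[0,\zeta)}\beta^t\,dt$, and one Markovian coupling attains this minimum wherever it is finite. For $\beta=1$ it minimizes $\E^\pi[\zeta]$.
\item The equation $V=T(V)$ has a bounded nonnegative Borel solution vanishing on the diagonal if and only if $\Wbc$ is bounded. In that case $\Wbc$ is the only such solution.
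\end{enumerate}
\end{theorem}
\begin{proof}
The identical coupling shows that $\Wbc(x,x)=0$.
Let $Q$ be the coupling of Theorem~\ref{thm:DP}. Under $Q_{(x,x)}$ the paths agree at almost all times, and hence at all times by right-continuity.
The Markov property at time $t$ then gives $Q_z(X_t\ne X'_t)=Q_z(\zeta>t)$.
Every coupling satisfies $\pi(X_t\ne X'_t)\le\pi(\zeta>t)$. Integrating against $\beta^t\,dt$ proves part 1.

If $\Wbc$ is bounded, then it is a solution of the required kind.
If $V$ is any such solution, then $\Wbc\le V$, so $\Wbc$ is bounded.
The last term of~\eqref{eqn:upper} is at most $\|V\|_\infty\beta^nQ_z(\zeta>n)$. It tends to zero, because $\beta^tQ_z(\zeta>t)$ is nonincreasing and integrable. Hence $V=\Wbc$.
\end{proof}

Suppose that $\beta<1$ and that some $\pi\in\Pbc(z)$ minimizes $\pi(\zeta>t)$ for all $t$ at once, for instance because it is a maximal coupling.
Then part 1 and right-continuity force $Q_z(\zeta>t)=\pi(\zeta>t)$ for all $t$.
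So whenever a bicausal maximal coupling exists, a time-homogeneous strong Markov one exists as well.

\section{Order and Contraction for Markov Processes}\label{sec:order}

In this section we turn couplings of the transition probabilities, given separately for each time, into one Markovian coupling.
For orders in discrete time see~\citet{kamae}. Couplings that preserve a relation were constructed by~\citet{lopez} and~\citet{leskela} for chains and jump processes.

\begin{theorem}\label{thm:order}\hfill
\begin{enumerate}
\item Let $\Gamma\subseteq S\times S$ be closed. Suppose that for all $t$ and all $z\in\Gamma$ some $a\in U_t(z)$ has $a(\Gamma)=1$.
Then there is a Markovian coupling on $S\times S$ which, started in $\Gamma$, almost surely never leaves it.
\item Let $\rho_i:S\times S\to[0,\infty)$ be countably many continuous functions, and let $\kappa_i\in\mathbb R$.
Suppose that for all $t$ and $z$ some $a\in U_t(z)$ satisfies $\int\rho_i\,da\le e^{-\kappa_it}\rho_i(z)$ for all $i$.
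Then there is a Markovian coupling on $S\times S$ under which every $e^{\kappa_it}\rho_i(Z_t)$ is a supermartingale.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1 take $c=I_{\Gamma^c}$ and $\beta=1/2$, so that $\Wbc$ is finite.
If $V$ vanishes on $\Gamma$, then so does $B_hV$. Hence $\Wbc=\lim_nV_n=0$ on $\Gamma$.
Started in $\Gamma$, an optimal Markovian coupling is in $\Gamma$ at almost all times. It is there at all times, because $\Gamma$ is closed and the paths are right-continuous.

For part 2 let $K(z)$ be the set of $\pi\in\Pbc(z)$ under which every $M^i_t=e^{\kappa_it}\rho_i(Z_t)$ is an $(\calF_t)$-supermartingale.
By Lemma~\ref{lem:krylov} it suffices to show that $K$ is stable.
The $M^i$ are right-continuous, and finite disjoint unions of cylinder events form an algebra. So the supermartingale property is equivalent to the countably many inequalities
\begin{equation}\label{eqn:supermart}
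\E^\pi\big[G\,(M^i_{s+t}\wedge m)\big]\le\E^\pi\big[G\,(M^i_s\wedge m)\big],
\end{equation}
with $s,t\in\DD$, $m\in\mathbb N$, and $G$ a cylinder up to time $s$.
Thus $K$ has a Borel graph, and by Lemma~\ref{lem:cont} its sections are compact.

For $t=h_n$ the plans $a$ in the hypothesis form compact sets with a Borel graph, so Lemma~\ref{lem:select} gives a Borel kernel of them.
The grid couplings built from these kernels satisfy each inequality~\eqref{eqn:supermart} for large $n$. Any limit point lies in $K(z)$, which is therefore nonempty.

By optional sampling, $e^{-\kappa_i\tau}M^i_{\tau+t}$ is an $(\calF_{\tau+t})$-supermartingale under $\pi\in K(z)$. So $\pi_\tau^\omega$ almost surely satisfies~\eqref{eqn:supermart}, which gives (S1).
For (S2) we use the notation in the proof of Lemma~\ref{lem:stable}, and show that $\E[G(\bar Z)\bar M^i_{s+t}]\le\E[G(\bar Z)\bar M^i_s]$.
On $\{\tau\le s\}$ this holds conditionally on $Z$, because $Q_{Z_\tau}\in K(Z_\tau)$.
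On $\{\tau>s\}$ the conditional mean of $\bar M^i_{s+t}$ given $Z$ is at most $M^i_\sigma$, and $\E^\pi[M^i_\sigma\mid\calF_s]\le M^i_s$.
Hence $\bar M^i$ is a supermartingale along dyadic times, and~\eqref{eqn:supermart} follows.
\end{proof}

In both parts the hypothesis is also necessary.
Part 1, applied to a closed partial order, shows that any two stochastically comparable Markov processes have an order-preserving strong Markov coupling.
Part 2, applied to $d^p$ for a continuous metric $d$, shows that contraction of a semigroup by the factor $e^{-\kappa t}$ in the $p$-Wasserstein distance is always realized by a strong Markov coupling.

For $p=\infty$ take $\rho_i=d^i$ and $\kappa_i=i\kappa$ for $i=1,2,\ldots$.
Letting $i\to\infty$ gives $d(Z_t)\le e^{-\kappa t}d(z)$ almost surely. By the Markov property and right-continuity, $e^{\kappa t}d(X_t,X'_t)$ is then almost surely nonincreasing.
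\citet{sturm} obtained such pathwise bounds for Brownian motions on metric measure spaces with a lower Ricci curvature bound.
Theorem~\ref{thm:order} gives them, together with the strong Markov property, for every Markov process whose semigroup contracts in this way.

\end{document}
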